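# The Price of an Unknown Response Basis in Function-on-Function Geometric Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the function-on-function geometric quantile model of Li, Wan, Yu and Zhou (2026), each coordinate of the conditional quantile in a response basis is a link function of a linear functional of the covariate. Their error bound gains an extra term when the basis is estimated. We determine what an unknown basis must cost in squared prediction error. We assume that the links and their first two derivatives are Lipschitz, that the coefficients lie in the unit $\ell_2$ ball, and that the covariate has bounded standardized scores and eigenvalues $O(j^{-\alpha})$, $\alpha>1$. The errors satisfy curvature and sign-covariance conditions, but need no positive moment. For the least favourable links, the minimax risk has order $n^{-\alpha/(\alpha+1)}$ when the basis is known, and order
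$$n^{-\alpha/(\alpha+1)}+n^{-2/3}(\log n)^{-(\alpha+1)}$$
when it is not. The basis is therefore free if $\alpha\le2$ and costs a power of $n$ if $\alpha>2$. The lower bound holds with Gaussian errors and with the basis formed by the eigenfunctions of the response covariance, whose eigenvalues are distinct but may be close. The upper bound is attained by a sieve estimator that needs neither the links nor an eigenvalue gap.

**Key words and phrases:** Basis estimation, Function-on-function regression, Functional principal components, Geometric quantile, Minimax lower bound.

## 1. Introduction

Regression between curves usually starts by expanding the curves in a basis. The basis is rarely known, and it is commonly estimated by functional principal component analysis (FPCA). Error bounds then contain a term that measures the quality of this step. Such a term may reflect the method, or it may reflect a real loss of information.

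For linear function-on-function (FoF) regression, the response basis causes no such loss. Crambes and Mas (2013) obtained optimal prediction rates without expanding the response. Imaizumi and Kato (2018) showed that the same estimator is optimal for the slope, at a rate that does not depend on smoothness in the response argument.

Geometric quantiles (Chaudhuri, 1996; Chakraborty and Chaudhuri, 2014) extend this type of analysis beyond the mean, and Chowdhury and Chaudhuri (2019) estimated their conditional versions by kernel smoothing. Li et al. (2026) proposed the structured model
$$\mathcal O^*(x)=\sum_{i\ge1}f_i(\langle\theta_i,x\rangle)\,\phi_i ,\tag{1.1}$$
where the $f_i$ are prescribed smooth links and $(\phi_i)$ is a basis of the response space. Their Theorem 1 treats known bases. Their Theorem 2 treats estimated bases and adds the square of the summed errors of the basis functions. They give no lower bound. With nonlinear links, rotating $(\phi_i)$ changes the model, so the linear theory cannot decide whether an extra term is needed.

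Related questions arise in operator learning. Bhattacharya et al. (2021) and Lanthaler (2023) bound the errors of particular PCA-based architectures. Hoang et al. (2026) obtain algebraic minimax rates for holomorphic operators, and Liu (2026) obtains sharp logarithmic rates for Lipschitz operators. To our knowledge, no earlier work gives the minimax rate of (1.1), or shows that the response basis can change its exponent.

### 1.1 Contributions

Write
$$a_n=n^{-\alpha/(\alpha+1)},\qquad b_n=n^{-2/3}(\log n)^{-(\alpha+1)} .$$
All results concern a fixed quantile index and squared prediction error, under Assumptions $C_1$–$C_4$ of Section 3.

The first contribution is a lower bound. For one fixed sequence of links, no estimator that lacks the response basis has worst-case risk of smaller order than $a_n+b_n$. The term $b_n$ persists when the coefficients and the laws of the covariate and the error are all revealed. A single cubic spline link with a knot at zero already forces the exponent $2/3$, up to an arbitrarily small loss.

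The second contribution is a pair of matching upper bounds, valid for all admissible links. The rate $a_n$ is attainable with a known basis. The rate $a_n+b_n$ is attainable without knowing the response basis, the covariate basis or the links. Thus $b_n$ is the exact worst-case price of the response basis, including its logarithm. The optimal estimator fits the output directions jointly with the regression. We show that a fit of the form (1.1), with its basis computed from the responses alone, can fail to be uniformly consistent.

Several ingredients have precedents. The rate $a_n$ is the classical rate for linear prediction over a Hilbert ball (Caponnetto and De Vito, 2007). Packings of the orthogonal group go back to Szarek (1982). Nearly orthogonal ridge functions give approximation lower bounds in Barron (1993) and Siegel and Xu (2024). The closest construction is that of Liu (2026), who rotates exponentially many trigonometric features of about $\log n$ scores, at the frequency scale that also appears here. In that work the obstruction is unobserved feature directions and the rate is logarithmic. Here the obstruction is noise, and the $\ell_2$ constraint and the smoothness of the links produce the exponent $2/3$.

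### 1.2 Organization

Section 2 describes the model and two sieve estimators. Section 3 states the minimax rates. Section 4 treats spline links and two-step fits, and Section 5 concludes. Complete proofs follow in the Supplementary Materials.

## 2. Model and estimation

### 2.1 Notation

The real Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$ are separable and infinite-dimensional, and all bases are orthonormal. We write $P$ and $\mathbb P_n$ for population and sample means, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For a map $F$ on $\mathcal H_X$, put
$$\|F\|_P^2=\mathbb E\|F(X)\|^2,\qquad \|F\|_\infty=\sup_{\|x\|\le1}\|F(x)\|.$$
For a positive operator $T$, put $\|u\|_T^2=\langle u,Tu\rangle$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\tau$ and on the numbers $\alpha$ and $A$ of Section 3. Bounds are asserted for all sufficiently large $n$.

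### 2.2 The model

Fix $\tau\in\mathcal H_Y$ with $\|\tau\|<1$, and let $\rho_\tau(z)=\|z\|+\langle\tau,z\rangle$. We observe independent copies of $(X,Y)$, where
$$Y=\mathcal O^*(X)+\mathcal E \tag{2.1}$$
and $\mathcal O^*$ has the form (1.1). Put $U=\mathcal E/\|\mathcal E\|$. The condition $\mathbb E(U\mid X)=-\tau$ makes $\mathcal O^*(X)$ the conditional geometric $\tau$-quantile of $Y$.

### 2.3 Estimation

We describe the estimators for a sample of size $2n$, which affects only constants. Let $m$ be a tuning integer and $\eta=m/n$. The first half of the sample gives
$$\tilde\Sigma=\frac2n\sum_{l\le n}X_l\otimes X_l+\eta I,$$
and $\mathbb P_n$ refers to the second half.

For $t\ge1$, let $\mathcal U_t$ be a net of the unit ball of $\mathcal H_X$, consisting of at most $e^t$ points of that ball. Choose it so that its radius in $\|\cdot\|_{\tilde\Sigma}$ is at most twice the smallest possible. Call $r$ *dyadic* if $r\in\{1,1/2,1/4,\dots\}$.

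**Known basis.** The sieve $\mathcal F_1$ consists of the maps $\sum_if_i(\langle\vartheta_i,\cdot\rangle)\phi_i$ with $\sum_ir_i^2\le4$, where each coefficient is of one of two types:

- *large*: $\vartheta_i\in r_i\,\mathcal U_m$ for a dyadic $r_i\ge1/n$;
- *small*: $r_i:=\|\vartheta_i\|<1/n$.

**Unknown basis.** Let $\mathcal Q$ be the set of functions $q$ on $[-1,1]$ such that $q(0)=q'(0)=0$ and both $q'$ and $q''$ are $A$-Lipschitz. Let $\mathcal Q_t\subset\mathcal Q$ be a uniform-norm net with at most $e^t$ points and radius $Ct^{-3}$ (Kolmogorov and Tikhomirov, 1959). For dyadic $r\ge m^{-1/2}$, define the dictionary
$$\mathcal D_r=\{x\mapsto r^2q(\langle u,x\rangle):\ q\in\mathcal Q_{mr},\ u\in\mathcal U_{mr}\}.$$
Define also the feature map
$$W_0(x)=\big(1,\ x,\ m^{-1/2}x\otimes x,\ m^{-3/4}\Psi(x)\big),$$
where $\Psi$ is the explicit Hilbert-valued map of Lemma S4, with $\|\Psi\|_\infty\le1$. The sieve $\mathcal F_2$ consists of the maps
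$$BW_0(\cdot)+\sum_{i=1}^{L}g_i(\cdot)\,\varphi_i,\qquad \|B\|_{\rm HS}\le C_0,\quad g_i\in\mathcal D_{r_i},\quad\sum_ir_i^2\le4 .\tag{2.2}$$
Here $B$ is a linear operator into $\mathcal H_Y$, the vectors $\varphi_1,\dots,\varphi_L$ form any orthonormal system, and $C_0$ is a sufficiently large constant. The constraints force $L\le4m$.

For $j=1,2$, the estimator $\hat{\mathcal O}_j$ minimizes $\mathbb P_n\rho_\tau(Y-F(X))$ over $F\in\mathcal F_j$, to within $1/n$. Nets and minimizers can be chosen measurably from countable dense sets.

## 3. Minimax properties

Fix $\alpha>1$ and $A\ge A_0(\tau)$, where $A_0(\tau)\ge3$ is the constant of Lemma S5. We use the following assumptions.

$C_1$  Each of $f_i$, $f_i'$ and $f_i''$ is $A$-Lipschitz, and $\sum_if_i(0)^2\le A$. The coefficients satisfy $\sum_i\|\theta_i\|^2\le1$.

$C_2$  Almost surely $\|X\|\le1$. The eigenpairs $(\lambda_j,\psi_j)$ of $\Sigma=\mathbb E(X\otimes X)$ satisfy $\lambda_j\le Aj^{-\alpha}$ and, almost surely, $\langle X,\psi_j\rangle^2\le A\lambda_j$.

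$C_3$  With $w=\mathbb I(\|\mathcal E\|\le A)$, almost surely
$$\mathbb E(U\mid X)=-\tau,\qquad\mathbb E(\|\mathcal E\|^{-1}\mid X)\le A,\qquad\mathbb E\{w(I-U\otimes U)\mid X\}\succeq I/A .$$

$C_4$  There is a nonrandom operator $\Gamma$ with $\mathbb E(U\otimes U\mid X)\preceq\Gamma$ and $\operatorname{tr}\Gamma\le A$.

Assumption $C_1$ is a quantitative form of Assumptions $A_5$ and $A_6$ of Li et al. (2026), and we call such links *admissible*. Assumption $C_2$ does not require independent scores. Assumption $C_3$ gives conditional, quantitative forms of their $A_3$ and $A_4$. Assumption $C_4$ is automatic when $U$ is independent of $X$, as in a location–scale model. No positive moment of $Y$ is required.

Let $\mathcal P(f,\phi)$ be the set of laws satisfying (2.1) and $C_1$–$C_4$ with links $f=(f_i)$ and basis $\phi=(\phi_i)$. Let $\mathcal P(f)=\bigcup_\phi\mathcal P(f,\phi)$. The minimax risks with known and unknown basis are
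$$R_n(f,\phi)=\inf_{\hat{\mathcal O}}\sup_{\mathcal P(f,\phi)}\mathbb E\|\hat{\mathcal O}-\mathcal O^*\|_P^2,\qquad R_n(f)=\inf_{\hat{\mathcal O}}\sup_{\mathcal P(f)}\mathbb E\|\hat{\mathcal O}-\mathcal O^*\|_P^2 .$$

### 3.1 Known response basis

**Theorem 1.** *Let $m=\lceil na_n\rceil$. For all admissible links $f$ and every basis $\phi$,*
$$\sup_{\mathcal P(f,\phi)}\mathbb E\|\hat{\mathcal O}_1-\mathcal O^*\|_P^2\le Ca_n .$$
*If $f_1(t)=t$, then also $R_n(f,\phi)\ge ca_n$.*

When the basis is given, infinitely many nonlinear coordinates are therefore no harder than one linear coordinate.

### 3.2 Unknown response basis

**Theorem 2.** *Let $m=\lceil n(a_n+b_n)\rceil$. For all admissible links $f$,*
$$\sup_{\mathcal P(f)}\mathbb E\|\hat{\mathcal O}_2-\mathcal O^*\|_P^2\le C(a_n+b_n).$$
*Apart from the data, this estimator uses only $\tau$, $\alpha$ and $A$.*

**Theorem 3.** *There are admissible links $f^\circ$, depending only on $\alpha$ and with $f^\circ_1(t)=t$, such that*
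$$R_n(f^\circ)\ge c(a_n+b_n).$$
*The bound holds over the subclass of laws with both of the following properties.*

1. *The error is Gaussian and independent of $X$.*
2. *The eigenvalues of $\operatorname{Cov}(Y)$ are simple, and $\phi_i$ is the eigenfunction of the $i$th largest.*

*The bound $cb_n$ holds even if the estimator is given $(\theta_i)$ and the laws of $X$ and $\mathcal E$.*

Together, the three theorems give
$$\sup_fR_n(f,\phi)\asymp n^{-\alpha/(\alpha+1)},\qquad
\sup_fR_n(f)\asymp\begin{cases}n^{-\alpha/(\alpha+1)},&1<\alpha\le2,\\[2pt] n^{-2/3}(\log n)^{-(\alpha+1)},&\alpha>2.\end{cases}\tag{3.1}$$
The transition occurs at $\alpha=2$, the eigenvalue decay of Brownian motion. As the covariate becomes smoother, the known-basis exponent tends to $1$, while the unknown-basis exponent stays at $2/3$.

To see where $2/3$ comes from, spread the coefficient norm over $k$ coordinates, so that $\|\theta_i\|=k^{-1/2}$. After its quadratic Taylor polynomial is removed, each coordinate has a remainder of size $k^{-3/2}$. These remainders can be made orthogonal at a logarithmic cost. Each has its own output direction, and learning a direction can cost $1/n$. Balancing $k^{-3}$ with $1/n$ gives a total cost of $k/n\approx n^{-2/3}$.

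**Remark 1.** Li et al. (2026) bound the coefficient error under a uniform curvature condition, their $A_2$. Under $C_1$–$C_3$, moving $\theta_i$ by $t\psi_j$ raises the population loss by at most $A^3\lambda_jt^2/2$; see (S.5). Since $\lambda_j\to0$, that condition fails here, which is why we use prediction error. Our theorems therefore neither imply nor contradict theirs. They show that, over our class, any analysis must pay for the basis, and that $b_n$ is enough.

**Remark 2.** The lower bounds apply to every distributed procedure, with $n$ read as the total sample size, however much communication is allowed.

## 4. Spline links and two-step fits

The links in Theorem 3 oscillate, and the least favourable error law changes with $n$. Neither feature is needed for a polynomial loss. In the next result $\phi$ ranges over all bases.

**Theorem 4.** *Let all links equal one admissible function $f$. Suppose that near zero $f(t)=p(t)+c_f\max(t,0)^3$, where $p$ is a polynomial of degree at most three and $c_f\ne0$. Let $1<\beta\le2$. There are a fixed covariate law and a fixed independent Gaussian error, with covariance eigenvalues proportional to $j^{-\beta}$, that satisfy $C_2$–$C_4$ and for which*
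$$\inf_{\hat{\mathcal O}}\ \sup_{\sum\|\theta_i\|^2\le1,\ \phi}\mathbb E\|\hat{\mathcal O}-\mathcal O^*\|_P^2\ge c\,n^{-2/(4-\beta)-\epsilon}$$
*for every $\epsilon>0$. Here $c$ may also depend on $f$, $\beta$ and $\epsilon$.*

This covers the cubic B-spline with knots $0,1,2,3,4$. B-splines are the family that Li et al. (2026, Remark 1) suggest for modelling the links. The bound exceeds the known-basis rate by a power of $n$ whenever $\beta<2-2/\alpha$. Letting $\beta\downarrow1$ and applying Theorem 2 gives $R_n(f)=n^{-2/3+o(1)}$ for every such link when $\alpha\ge2$.

The next result explains why (2.2) fits the output directions jointly.

**Proposition 1.** *There are admissible links $f$ and two laws in $\mathcal P(f)$ with the following property. Let $(\hat\phi_i)$ be any orthonormal system computed from the responses alone, and let $(\hat\theta_i)$ be any estimates. Then, for every $n$, the fit $\sum_if_i(\langle\hat\theta_i,\cdot\rangle)\hat\phi_i$ has risk at least $c$ under one of the two laws. The same holds for any truncation of the sum.*

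This applies to both pooled and distributed FPCA. The example has two tied eigenvalues, so it shows only that two-step fits need a separate condition on the basis, such as Assumption $A_8$ of Li et al. (2026). Theorem 2 needs none.

## 5. Conclusion

Under $C_1$–$C_4$, an unknown response basis adds exactly the order $n^{-2/3}(\log n)^{-(\alpha+1)}$ to the worst-case prediction risk of model (1.1). The added term dominates precisely when $\alpha>2$.

Our estimators establish statistical attainability. They use $\alpha$ and $A$, and we do not claim that they can be computed efficiently. We have not treated unbounded covariate scores, nor determined the price under quantitative spacing conditions on the response eigenvalues.

## Supplementary Materials

### S1. Preliminaries

**Lemma S1.** *Let $W$ and $V$ take values in separable Hilbert spaces.*

*(i) Suppose $\|W\|\le b$. Let $\lambda>0$, $0<\epsilon\le1$ and $R=b^2/\lambda$. With probability at least $1-8(R+1)e^{-n\epsilon^2/(3R)}$,*
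$$|(\mathbb P_n-P)\langle\nu,W\rangle^2|\le\epsilon\{P\langle\nu,W\rangle^2+\lambda\|\nu\|^2\}\quad\text{for all }\nu .$$

*(ii) Suppose $\mathbb EV=0$, $\|V\|\le b$ and $\mathbb E(V\otimes V)\preceq vI$. With probability at least $1-e^{-t}$,*
$$\|\mathbb P_nV\|\le2(\mathbb E\|V\|^2/n)^{1/2}+(2vt/n)^{1/2}+2bt/n .$$

Part (i) is the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1), applied to the outer products of $(\mathbb EW\otimes W+\lambda I)^{-1/2}W$. It extends to Hilbert spaces through increasing finite-dimensional projections. Part (ii) is the inequality of Bousquet (2002) for the linear functionals of norm at most one.

For a bounded feature map $W=W(X)$, write $\Sigma_W=\mathbb E(W\otimes W)$ and $\operatorname{df}(W)=\operatorname{tr}\{\Sigma_W(\Sigma_W+\eta I)^{-1}\}$. By Jensen's inequality, for any basis $(e_l)$ of the feature space,
$$\operatorname{df}(W)\le\sum_l\min\{1,\ \mathbb E\langle W,e_l\rangle^2/\eta\}.\tag{S.1}$$

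In both upper bounds, $m\ge n^{1/(\alpha+1)}$, so $m^{-\alpha}\le\eta$. Hence $\operatorname{df}(X)\le\sum_j\min\{1,A(m/j)^\alpha\}\le Cm$. In Theorem 2 we also have
$$m^{-2}(\log m)^{-3(\alpha+1)}\le C\eta,\qquad\text{and hence}\quad m^{-s}=O(\eta)\ \text{ for each fixed }s>2.\tag{S.2}$$

By Lemma S1(i), the event $\Sigma\preceq\tilde\Sigma\preceq3\Sigma+2\eta I$ has probability $1-O(1/n)$. Both sieves are uniformly bounded, so its complement adds $O(1/n)$ to the risk. In Sections S2–S4 we condition on a first half-sample in this event. The sieves are then nonrandom.

An ellipsoid with semi-axes $O(j^{-\alpha/2})$ has $\epsilon$-entropy $O(\epsilon^{-2/\alpha})$ (Mityagin, 1961). Therefore
$$\sup_{\|u\|\le1}\ \min_{u'\in\mathcal U_t}\|u-u'\|_{\tilde\Sigma}^2\le C(t^{-\alpha}+\eta).\tag{S.3}$$

### S2. A risk bound for the geometric loss

Call $\xi\in\mathcal H_Y$ a *multiplier* if $\|\xi\|\le2$, $\mathbb E(\xi\mid X)=0$ and $\mathbb E(\xi\otimes\xi\mid X)\preceq\Gamma$. Both $U+\tau$ and $\varepsilon U$ are multipliers, where $\varepsilon$ is an independent random sign. We use offset processes, in the spirit of Liang et al. (2015).

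**Lemma S2.** *Let $\mathcal F$ be a class with $\sup_{\mathcal F}\|F\|_\infty\le C$, and let $F^0\in\mathcal F$ satisfy $\|F^0-\mathcal O^*\|_P^2\le C\eta$. Suppose that, for every $\epsilon\in(0,1)$ and every multiplier $\xi$,*
$$\mathbb E\sup_{G\in\mathcal F-F^0}\{\mathbb P_n\langle\xi,G(X)\rangle-\epsilon\|G\|_P^2\}\le C_\epsilon\eta,\tag{S.4a}$$
$$\mathbb E\sup_{G\in\mathcal F-F^0}\{(P-\mathbb P_n)\,w\|G(X)\|^2-\epsilon\|G\|_P^2\}\le C_\epsilon\eta.\tag{S.4b}$$
*Then a $1/n$-minimizer $\hat F$ of the empirical loss over $\mathcal F$ satisfies $\mathbb E\|\hat F-\mathcal O^*\|_P^2\le C\eta$.*

*Proof.* For $\Delta\in\mathcal H_Y$, put $N(\Delta)=w(\|\Delta\|^2-\langle U,\Delta\rangle^2)$ and
$$D(\Delta)=\rho_\tau(\mathcal E-\Delta)-\rho_\tau(\mathcal E)+\langle U+\tau,\Delta\rangle=\|\mathcal E-\Delta\|-\langle U,\mathcal E-\Delta\rangle .$$
For $\|\Delta\|\le C$,
$$c_0N(\Delta)\le D(\Delta)\le\|\Delta\|^2/(2\|\mathcal E\|).\tag{S.5}$$
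The left inequality holds because
$$D(\Delta)\{\|\mathcal E-\Delta\|+\langle U,\mathcal E-\Delta\rangle\}=\|\Delta\|^2-\langle U,\Delta\rangle^2,$$
and the braces are at most $2(A+C)$ when $w=1$. The right inequality holds for every $\Delta$, because $2\|\mathcal E\|\|\mathcal E-\Delta\|\le\|\mathcal E\|^2+\|\mathcal E-\Delta\|^2$.

Let $\Delta^0=F^0-\mathcal O^*$ and $G=\hat F-F^0$. The definition of $\hat F$ gives
$$\mathbb P_nD(G+\Delta^0)\le\mathbb P_nD(\Delta^0)+\mathbb P_n\langle U+\tau,G\rangle+1/n .$$
Also $N(G)\le2N(G+\Delta^0)+2\|\Delta^0\|^2$, and $PN(G)\ge\|G\|_P^2/A$ by $C_3$. Thus
$$\frac{\|G\|_P^2}{A}\le(P-\mathbb P_n)w\|G\|^2+(\mathbb P_n-P)w\langle U,G\rangle^2+\frac2{c_0}\mathbb P_n\langle U+\tau,G\rangle+C\,\mathbb P_n\{D(\Delta^0)+\|\Delta^0\|^2\}+\frac Cn .$$
The fourth term has mean at most $C\eta$, by (S.5) and $C_3$. The first and third terms are controlled by (S.4b) and (S.4a).

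For the second term we use contraction with an offset (Meir and Zhang, 2003). It states that, for $M$-Lipschitz functions $h_l$, independent signs $\varepsilon_l$ and any function $\pi$,
$$\mathbb E\sup_s\Big\{\sum_l\varepsilon_lh_l(t_l(s))+\pi(s)\Big\}\le\mathbb E\sup_s\Big\{M\sum_l\varepsilon_lt_l(s)+\pi(s)\Big\}.$$
Since $\langle U,G\rangle$ is bounded, symmetrization followed by contraction gives
$$\mathbb E\sup_G\{(\mathbb P_n-P)w\langle U,G\rangle^2-\epsilon\|G\|_P^2\}\le\mathbb E\sup_G\{C\,\mathbb P_n\langle\varepsilon U,G\rangle-\epsilon\|G\|_P^2\}\le C_\epsilon\eta .$$
Taking $\epsilon$ small yields $\mathbb E\|G\|_P^2\le C\eta$. ∎

The suprema in (S.4) are bounded, so events of probability $O(1/n)$ may be discarded when we verify these conditions. Changing each $G$ by $O(1/n)$ in $\|\cdot\|_\infty$ is also harmless.

**Lemma S3.** *(i) Let $\xi$ be a multiplier and let $W$ be bounded with $\operatorname{df}(W)\le Cm$. There is a variable $S$ with $\mathbb ES^2\le C\eta$ such that, for all Hilbert–Schmidt $B$,*
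$$\mathbb P_n\langle\xi,BW\rangle\le S\,(\|BW\|_P^2+\eta\|B\|_{\rm HS}^2)^{1/2}.$$

*(ii) Let $\mathcal W$ be a nonrandom family of at most $e^{Cm}$ feature maps bounded by $C$. Suppose that each $G\in\mathcal F-F^0$ has, in some basis of $\mathcal H_Y$, coordinates $\langle\nu_i,W_i\rangle$ with $W_i\in\mathcal W$ and $\sum_i\|\nu_i\|^2\le C$. Then (S.4b) holds.*

*Proof.* For (i), take $S=\|\mathbb P_n\,\xi\otimes(\Sigma_W+\eta I)^{-1/2}W\|_{\rm HS}$ and apply the Cauchy–Schwarz inequality. The summands are centred, so $\mathbb ES^2\le4\operatorname{df}(W)/n$.

For (ii), apply Lemma S1(i) to $wW$ for each $W\in\mathcal W$, with $\lambda=C_\epsilon\eta$. For large $C_\epsilon$, the total failure probability is $O(1/n)$. Then sum the resulting inequalities over the coordinates of $G$. ∎

### S3. Proof of the upper bound in Theorem 1

We check the hypotheses of Lemma S2.

**Approximation.** If $\|\theta_i\|<1/n$, put $\vartheta_i^0=\theta_i$ and $r_i^0=\|\theta_i\|$. Otherwise take a dyadic $r_i^0\in[\|\theta_i\|,2\|\theta_i\|)$, and let $\vartheta_i^0$ be the point of $r_i^0\,\mathcal U_m$ nearest to $\theta_i$ in $\|\cdot\|_{\tilde\Sigma}$. This defines $F^0\in\mathcal F_1$, and (S.3) gives $\|F^0-\mathcal O^*\|_P^2\le C\eta$.

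A map $G\in\mathcal F_1-F^0$ has coordinates $G_i=f_i(\langle\vartheta_i,\cdot\rangle)-f_i(\langle\vartheta_i^0,\cdot\rangle)$. Put $\bar r_i=\max(r_i,r_i^0)$, so that $\sum_i\bar r_i^2\le8$.

**Condition (S.4b).** For $|t|\le1$, let $\chi_t\in L^2[-1,1]$ be the signed indicator of the segment from $0$ to $t$. A large coefficient $ru$ satisfies
$$f_i(r\langle u,x\rangle)-f_i(0)=\langle rf_i'(r\,\cdot),\chi_{\langle u,x\rangle}\rangle_{L^2},$$
and the first argument has norm at most $\sqrt2Ar$. A small coefficient satisfies
$$f_i(\langle\vartheta_i,x\rangle)-f_i(0)=f_i'(0)\langle\vartheta_i,x\rangle+O(r_i/n).$$
So Lemma S3(ii) applies, up to a uniform error $O(1/n)$, with the maps $(x,\chi_{\langle u,x\rangle},\chi_{\langle u',x\rangle})$ for $u,u'\in\mathcal U_m$.

**Condition (S.4a).** Put $\kappa_i=f_i'(0)$ if $|f_i'(0)|\ge2A\bar r_i$, and $\kappa_i=0$ otherwise. Let $k_i(t)=f_i(t)-\kappa_it$. Write $G_i=\ell_i+h_i$, where
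$$\ell_i=\kappa_i\langle\vartheta_i-\vartheta_i^0,\cdot\rangle,\qquad h_i=k_i(\langle\vartheta_i,\cdot\rangle)-k_i(\langle\vartheta_i^0,\cdot\rangle).$$
On $[-\bar r_i,\bar r_i]$ we always have $|k_i'|\le3A\bar r_i$. In the first case we also have $|k_i'|\le|\kappa_i|/2$, and in the second $\ell_i=0$. Hence $|\ell_i|\le2|G_i|$ and $|h_i|\le|G_i|$ pointwise.

The linear part $\sum_i\ell_i\phi_i$ equals $Bx$ with $\|B\|_{\rm HS}\le C$. By Lemma S3(i), it contributes at most $CS(\|G\|_P^2+\eta)^{1/2}$ to $\mathbb P_n\langle\xi,G\rangle$.

Let $h_i^\flat$ be $h_i$ with each small coefficient replaced by zero. Then
$$\|h_i-h_i^\flat\|_\infty\le6A\bar r_i/n,\qquad\|h_i^\flat\|_\infty\le6A\bar r_i^2 .$$
For fixed $i$, the function $h_i^\flat$ ranges over a nonrandom set of at most $e^{2m}$ functions. Put $\xi_i=\langle\xi,\phi_i\rangle$ and $\gamma_i=\langle\phi_i,\Gamma\phi_i\rangle$. We claim that, with probability $1-O(1/n)$, for all $i$ and all $h$ in the $i$th set,
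$$|\mathbb P_n\xi_ih|\le C\{(\gamma_i\eta)^{1/2}\|h\|_P+\eta\|h\|_\infty\}.\tag{S.6}$$

At most $An^7$ indices have $\gamma_i\ge n^{-7}$. For these, use Lemma S1(ii) with $t=3m$ and a union bound. For any other index, the probability that at least two observations have $|\xi_i|>1/n$ is at most $(n^3\gamma_i)^2\le\gamma_i/n$. These probabilities sum to at most $A/n$. Outside these events $\mathbb P_n|\xi_i|\le3/n$, which gives (S.6).

Summing (S.6) and using $\sum_i\gamma_i\le A$ bounds the nonlinear contribution by $C\eta^{1/2}\|G\|_P+C\eta$. Young's inequality now gives (S.4a). ∎

### S4. Proof of Theorem 2

We first construct features that approximate all the cubic remainders at once.

**Lemma S4.** *There is a Hilbert-valued map $\Psi$, computed from $\tilde\Sigma$ and satisfying $\|\Psi\|_\infty\le1$, with the following property. Let $\|u\|\le1$, and let $\varrho:\mathbb R\to\mathbb R$ satisfy $\varrho(0)=\varrho'(0)=\varrho''(0)=0$ with $\varrho''$ $A$-Lipschitz. Then some $\nu$ with $\|\nu\|^2\le m^{1/2}$ satisfies, almost surely,*
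$$|\varrho(\langle u,X\rangle)-\langle\nu,\Psi(X)\rangle|\le C(\log m)^{-3(\alpha+1)/2}.$$

*Proof.* Let $d=c_1\log m$, with $c_1$ chosen below. Put
$$\omega=d^{(\alpha+1)/2},\qquad T=\tilde\Sigma+d^{-\alpha}I,\qquad z=T^{-1/2}x .$$
Since $T\succeq\Sigma+d^{-\alpha}I$, Assumption $C_2$ gives, almost surely,
$$\|T^{-1/2}X\|^2\le A\sum_j\frac{\lambda_j}{\lambda_j+d^{-\alpha}}\le M_1d,$$
where $M_1$ depends only on $\alpha$ and $A$. Let $E(z)=(z^{\otimes l}/\sqrt{l!})_{l\ge0}$, so that $\|E(z)\|^2=e^{\|z\|^2}$. Let $\mathcal V=\{ku':k\in\mathbb Z,\ |k|\le\omega,\ u'\in\mathcal U_d\}$, and define
$$\Psi(x)=\frac{\mathbb I(\|z\|^2\le M_1d)}{(|\mathcal V|e^{M_1d})^{1/2}}\,\big(\cos\langle v,x\rangle\,E(z),\ \sin\langle v,x\rangle\,E(z)\big)_{v\in\mathcal V}.$$

Multiply $\varrho$ by a fixed smooth cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$, and extend the product $2\pi$-periodically. Its second derivative is $C$-Lipschitz. By Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7), a trigonometric polynomial of degree at most $\omega$ approximates it uniformly within $C\omega^{-3}$. The coefficients of this polynomial are bounded by $C$.

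Choose $u'\in\mathcal U_d$ as in (S.3). For $|k|\le\omega$, put $y=kT^{1/2}(u-u')$. Since $\eta\le d^{-\alpha}$ for large $n$, we have $\|y\|^2\le C\omega^2d^{-\alpha}=Cd$. Moreover,
$$e^{\mathrm ik\langle u,x\rangle}=e^{\mathrm i\langle ku',x\rangle}\sum_{l\ge0}\frac{\mathrm i^l}{l!}\langle y^{\otimes l},z^{\otimes l}\rangle .$$
So the real and imaginary parts are almost surely linear functionals of $\Psi(X)$, with squared norms at most $2|\mathcal V|e^{M_1d+\|y\|^2}$.

Summing over $k$ represents the polynomial as $\langle\nu,\Psi(X)\rangle$ with $\|\nu\|^2\le e^{M_2d}$, where $M_2$ depends only on $\alpha$ and $A$. Take $c_1=1/(2M_2)$. ∎

We again check the hypotheses of Lemma S2.

**Approximation.** We build $F^0\in\mathcal F_2$ coordinate by coordinate in the true basis. The affine part $f_i(0)+f_i'(0)\langle\theta_i,x\rangle$ of every coordinate is placed in $BW_0$. Put $s_i=\|\theta_i\|$.

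Suppose first that $0<s_i<m^{-1/2}$. The rest of the coordinate is
$$\tfrac12f_i''(0)\langle\theta_i,x\rangle^2+s_i^3\varrho_i(\langle\theta_i/s_i,x\rangle),$$
with $\varrho_i$ as in Lemma S4. Represent the first term exactly through $m^{-1/2}x\otimes x$, and approximate the second through $m^{-3/4}\Psi$. This adds at most $C(ms_i^4+m^2s_i^6)\le Cs_i^2$ to $\|B\|_{\rm HS}^2$. Hence $\|B\|_{\rm HS}\le C_0$ for a suitable $C_0$. By (S.2), the total squared error of these coordinates is at most
$$C(\log m)^{-3(\alpha+1)}\sum_{s_i<m^{-1/2}}s_i^6\le Cm^{-2}(\log m)^{-3(\alpha+1)}\le C\eta .$$

Suppose next that $s_i\ge m^{-1/2}$, and take a dyadic $r_i^0\in[s_i,2s_i)$. The rest of the coordinate is $(r_i^0)^2q(\langle u,x\rangle)$ for some $q\in\mathcal Q$ and $\|u\|\le1$. Replacing $q$ and $u$ by net points gives $g_i^0\in\mathcal D_{r_i^0}$, with squared error at most
$$C(r_i^0)^4\{(mr_i^0)^{-\alpha}+(mr_i^0)^{-6}+\eta\}.$$
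For $m^{-1/2}\le r\le1$, we have $r^2(mr)^{-s}\le\max(m^{-s},m^{-1-s/2})$. This maximum is $m^{-\alpha}\le\eta$ if $s=\alpha\le2$, and it is $O(\eta)$ by (S.2) if $s>2$. Since $\sum_i(r_i^0)^2\le4$, we conclude that $\|F^0-\mathcal O^*\|_P^2\le C\eta$.

**Effective dimension.** Append the dictionary elements of $F^0$ to the features, setting $W=(W_0,(g_i^0/r_i^0)_i)$. Since $\|g\|_\infty\le Ar^2$ on $\mathcal D_r$, we have $\|W\|_\infty\le C$. Every $G\in\mathcal F_2-F^0$ has the form
$$G=BW+\sum_{i\le L}g_i\varphi_i,\qquad\|B\|_{\rm HS}\le C,\quad g_i\in\mathcal D_{r_i},\quad\sum_ir_i^2\le4 .\tag{S.7}$$
By (S.1) and $C_2$,
$$\operatorname{df}(W)\le1+Cm+\sum_{j,l}\min\{1,A^3m^{\alpha-1}(jl)^{-\alpha}\}+\frac{m^{-3/2}}{\eta}+4m .$$
In the double sum, use $\min(1,s)\le s^p$ with $p=\min\{1,1/(\alpha-1)\}$. Since $\alpha p>1$ and $(\alpha-1)p\le1$, the sum is $O(m)$. The next term is $O(m)$ by (S.2). Thus $\operatorname{df}(W)\le Cm$.

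**Condition (S.4b).** Complete $(\varphi_i)$ to a basis. Lemma S3(ii) then applies to (S.7) with the maps $(W,g/r)$, where $r\ge m^{-1/2}$ is dyadic and $g\in\mathcal D_r$.

**Condition (S.4a).** A union bound over all tuples $(g_1,\dots,g_L)$ would be too costly. We use the orthogonality of the $\varphi_i$ to treat the dictionary elements one at a time. For $g\in\mathcal D_r$, define
$$p_g=(\Sigma_W+\eta I)^{-1}\mathbb E(gW),\qquad h_g=g-\langle p_g,W\rangle,\qquad\delta_g^2=\|h_g\|_P^2+\eta\|p_g\|^2 .$$
Since $\mathbb E(h_gW)=\eta p_g$, every $\nu$ satisfies
$$\|g+\langle\nu,W\rangle\|_P^2+\eta\|\nu\|^2=\delta_g^2+\|\langle\nu+p_g,W\rangle\|_P^2+\eta\|\nu+p_g\|^2 .$$
Put $B'=B+\sum_i\varphi_i\langle p_{g_i},\cdot\rangle$, so that $G=B'W+\sum_ih_{g_i}\varphi_i$. Sum the last identity over the completed basis, taking $g_i=0$ for $i>L$. This gives
$$\sum_i\delta_{g_i}^2+\|B'W\|_P^2+\eta\|B'\|_{\rm HS}^2=\|G\|_P^2+\eta\|B\|_{\rm HS}^2\le\|G\|_P^2+C\eta .\tag{S.8}$$
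By Lemma S3(i), the term $B'W$ contributes at most $S(\|G\|_P^2+C\eta)^{1/2}$ to $\mathbb P_n\langle\xi,G\rangle$.

For $g\in\mathcal D_r$, let $\Lambda_r=\Gamma+r^2I$ and $V=\Lambda_r^{-1/2}\xi\,h_g(X)$. This vector is centred. Since $r^{-2}\le m$ and $\|p_g\|\le\delta_g\eta^{-1/2}$,
$$\mathbb E(V\otimes V)\preceq\delta_g^2I,\qquad\mathbb E\|V\|^2\le4m\delta_g^2,\qquad\|V\|\le Cr^{-1}(r^2+\delta_g\eta^{-1/2}).$$
Lemma S1(ii) with $t=3mr$ gives
$$\|\Lambda_r^{-1/2}\,\mathbb P_n\xi h_g\|\le C\eta^{1/2}(\delta_g+r\eta^{1/2}).\tag{S.9}$$
Because $|\mathcal D_r|\le e^{2mr}$, this holds for all $r$ and $g$ outside an event of probability at most $(1+\log_2m)e^{-\sqrt m}=O(1/n)$.

Finally, orthonormality gives $\sum_i\|\Lambda_{r_i}^{1/2}\varphi_i\|^2\le\operatorname{tr}\Gamma+4$. By the Cauchy–Schwarz inequality, (S.9) and (S.8),
$$\sum_i\langle\varphi_i,\mathbb P_n\xi h_{g_i}\rangle\le C\eta^{1/2}\Big(\sum_i\delta_{g_i}^2+\eta\Big)^{1/2}\le C\eta^{1/2}(\|G\|_P^2+\eta)^{1/2}.$$
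Young's inequality gives (S.4a), and Lemma S2 completes the proof. ∎

### S5. Proofs of the lower bounds

Fix bases $(\psi_j)$ of $\mathcal H_X$ and $(e_j)$ of $\mathcal H_Y$. Throughout this section,
$$X=c_\alpha\sum_jj^{-\alpha/2}\zeta_j\psi_j,\qquad c_\alpha=\Big(\sum_jj^{-\alpha}\Big)^{-1/2},$$
where the $\zeta_j$ are independent and uniform on $[-1,1]$. This covariate satisfies $C_2$.

**Lemma S5.** *Let $Z$ be a centred Gaussian element, independent of $X$, with covariance eigenpairs $(\mu_j,e_j)$. Suppose $\sum_j\mu_j=1$ and $0<\mu_j\le2/3$. Let $q$ minimize $\mathbb E\rho_\tau(Z-q)$. Then $\mathcal E=Z-q$ satisfies $C_3$ and $C_4$ for all $A\ge A_0(\tau)$, where $A_0(\tau)$ does not depend on $(\mu_j)$.*

*Proof.* The objective is convex, continuous and coercive, so $q$ exists. It is differentiable because $Z$ has no atoms, so $\mathbb EU=-\tau$. Comparison with the value at zero gives $\|q\|\le2/(1-\|\tau\|)$. Assumption $C_4$ holds with $\Gamma=\mathbb E(U\otimes U)$.

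For every orthogonal projection $\Pi$ and $s>0$, the Gaussian integral gives
$$\mathbb Ee^{-s\|\Pi\mathcal E\|^2}\le\det\{I+2s\,\Pi\operatorname{Cov}(Z)\Pi\}^{-1/2}.$$
For $\Pi=I$, the determinant is at least $1+2s^2(1-\sum_j\mu_j^2)\ge1+2s^2/3$. Hence
$$\mathbb E\|\mathcal E\|^{-1}=\pi^{-1/2}\int_0^\infty s^{-1/2}\,\mathbb Ee^{-s\|\mathcal E\|^2}\,ds$$
is bounded by an absolute constant.

If $\Pi$ projects onto the complement of a unit vector $v$, the determinant is at least $1+2s/3$. Taking $s=50$ gives $\mathbb P(\|\Pi\mathcal E\|^2\le1/50)\le1/2$. With $M=12/(1-\|\tau\|)$, Markov's inequality gives $\mathbb P(\|\mathcal E\|>M)\le1/4$. Therefore
$$\mathbb E\{\mathbb I(\|\mathcal E\|\le M)(1-\langle U,v\rangle^2)\}\ge1/(200M^2).\qquad∎$$

We use errors of this form from now on. Suppose that $F-F'$ takes values in the span of finitely many $e_j$, all with $\mu_j\ge\sigma^2$. The Kullback–Leibler divergence between the two sample laws is then at most $n\|F-F'\|_P^2/(2\sigma^2)$.

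We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). If $M\ge16$ hypotheses have pairwise squared distances at least $\Delta$ and pairwise divergences at most $\frac14\log M$, then the maximum risk of any estimator is at least $\Delta/8$.

**Lemma S6.** *Let $k\ge10$ be even, and let the maps $F_O$ be indexed by the $k\times k$ orthogonal matrices. Suppose that their differences take values in a span as above, and that*
$$\tfrac14\delta\|O-O'\|_{\rm HS}^2\le\|F_O-F_{O'}\|_P^2\le\delta\|O-O'\|_{\rm HS}^2 .$$
*If $n\delta\le k\sigma^2/256$, the minimax risk over this family is at least $k\delta/64$.*

*Proof.* Let $O$ be Haar distributed and let $i\le k/2$. Given the earlier columns, column $i$ is uniform on the unit sphere of a subspace of dimension at least $k/2$. The conditional mean of $e^{sO_{ii}}$ is thus at most $e^{s^2/k}$. Hence
$$\mathbb P(\operatorname{tr}O\ge3k/4)\le\mathbb P\Big(\sum_{i\le k/2}O_{ii}\ge k/4\Big)\le e^{-k^2/32}.$$
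Since $\|O-O'\|_{\rm HS}^2=2k-2\operatorname{tr}(O^\top O')$, every ball of squared radius $k/2$ has Haar measure at most $e^{-k^2/32}$. A maximal set with pairwise squared distances above $k/2$ therefore has at least $e^{k^2/32}$ elements.

The divergences are at most $2nk\delta/\sigma^2\le k^2/128$. Apply Fano's inequality with $\Delta=k\delta/8$. ∎

**Proof of the lower bound in Theorem 1.** This is the standard argument. Take $e_j=\phi_j$, $\mu_j=2^{-j}$ and $J=\lceil n^{1/(\alpha+1)}\rceil$. Let $\theta_i=0$ for $i\ge2$, and
$$\theta_1=c_2J^{-1/2}\sum_{J<j\le2J}\varepsilon_j\psi_j,\qquad\varepsilon_j=\pm1 .$$
By the Varshamov–Gilbert bound, at least $e^{J/8}$ sign vectors have pairwise Hamming distances at least $J/4$. Their squared prediction distances have order $c_2^2J^{-\alpha}$, and their divergences are at most $Cc_2^2J$. For small $c_2$, Fano's inequality gives the bound $ca_n$. ∎

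**Proof of Theorem 3.** *The links.* Let $f_1^\circ(t)=f_2^\circ(t)=t$. For $l\ge1$, put
$$k=2^l,\qquad\omega_l=\pi c_\alpha^{-1}(l+1)^{(\alpha+1)/2},\qquad\Omega_l=k^{1/2}\omega_l ,$$
and define
$$f_i^\circ(t)=\frac ki\,\Omega_l^{-3}\sin(\Omega_lt),\qquad k<i\le2k .$$
These links are admissible because $\Omega_l\ge1$. The family in the preceding proof has properties 1 and 2, so it gives the term $a_n$. It remains to obtain $b_n$.

*The coefficients.* Let $l$ be the least integer with $\Omega_l^6\ge512n$. The ratios $\Omega_{l+1}/\Omega_l$ are bounded, so $\Omega_l^6\asymp n$ and
$$k\asymp n^{1/3}(\log n)^{-(\alpha+1)} .$$
Enumerate the subsets of $\{1,\dots,l\}$ as $J_{k+1},\dots,J_{2k}$. Define $v_i\in\operatorname{span}(\psi_1,\dots,\psi_{l+1})$ by
$$\langle v_i,X\rangle=\pi\Big(\zeta_{l+1}+\sum_{j\in J_i}\zeta_j\Big).$$
Then $\|v_i\|\le\omega_l$. Put $\theta_i=v_i/\Omega_l$ for $k<i\le2k$, and $\theta_i=0$ otherwise. Thus $\sum_i\|\theta_i\|^2\le1$.

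The variables $\sin\langle v_i,X\rangle$ are centred and orthogonal, with variance $1/2$. The active coordinates $f_i^\circ(\langle\theta_i,X\rangle)$ are therefore centred and orthogonal, with variances $(k/i)^2\delta\in[\delta/4,\delta]$, where $\delta=\Omega_l^{-6}/2$.

*The errors.* Put $\mu_j=1/(4k)$ for $k<j\le2k$, and $\mu_j=2^{2k-j}/(4k)$ for $j>2k$. Choose $\mu_1>\dots>\mu_k$ in $(1/(2k),1/k)$ with sum $3/4-1/(4k)$. Then Lemma S5 applies.

*The bases.* For an orthogonal matrix $O$, put $\phi_{k+i}=\sum_{j\le k}O_{ji}e_{k+j}$ for $i\le k$. Put $\phi_i=e_i$ outside this block. Lemma S6 applies with $\sigma^2=1/(4k)$, because $n\delta\le1/1024$. The minimax risk is therefore at least
$$k\delta/64\asymp k/n\asymp b_n .$$
Only the basis varies in this family, which proves the last assertion of the theorem.

Finally, $\operatorname{Cov}(Z)$ is a multiple of the identity on the block. So each $\phi_i$ is an eigenfunction of $\operatorname{Cov}(Y)$. Its eigenvalue is $1/(4k)+(k/i)^2\delta$ inside the block and $\mu_i$ outside it. Since $\delta<1/(4k)$, these eigenvalues are strictly decreasing in $i$. ∎

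**Proof of Theorem 4.** Take $\mu_j=j^{-\beta}/\sum_ll^{-\beta}$. Then $\mu_1\le6/\pi^2<2/3$, so Lemma S5 applies. Admissibility of a common link forces $f(0)=0$. Fix $d\ge2$ with $\epsilon':=16/(d-1)\le\epsilon$. Constants in this proof may depend on $d$, $\beta$ and $f$.

Identify $\operatorname{span}(\psi_1,\dots,\psi_d)$ with $\mathbb R^d$. For a large even $k$, choose unit vectors $u_1,\dots,u_k\in\mathbb R^d$ with $\|u_i\pm u_j\|\ge ck^{-1/(d-1)}$ for $i\ne j$. Put $\theta_i=k^{-1/2}u_i$ for $i\le k$, and $\theta_i=0$ otherwise. Let $g_i=f(\langle\theta_i,\cdot\rangle)$ and $K=(\mathbb Eg_ig_j)_{i,j\le k}$. We claim that
$$K\succeq\delta I,\qquad\delta=ck^{-3-\epsilon'}.\tag{S.10}$$

The projection of $X$ on $\mathbb R^d$ is uniform on a box. Let $b\ge0$ be a smooth radial function with compact support inside that box and $b(0)>0$. Put $\Omega=k^{2/(d-1)}$, and define test functions on $\mathbb R^d$ by
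$$T_i(x)=b(x)\cos(\Omega\langle u_i,x\rangle).$$

For $i\ne j$, there is a unit vector $v\perp u_j$ with $|\langle v,u_i\rangle|\ge ck^{-1/(d-1)}$. The function $g_j$ is constant in direction $v$. Repeated integration by parts in that direction gives $\mathbb E(T_ig_j)=O(k^{-N})$ for every $N$. Likewise $\mathbb E(T_iT_j)=O(k^{-N})$, because the frequencies $\Omega(u_i\pm u_j)$ have norm at least $ck^{1/(d-1)}$.

For $i=j$, the polynomial part of $f$ contributes $O(k^{-N})$. Let $\bar b$ be the one-dimensional marginal of $b$, so that $\bar b(0)>0$. Integration by parts gives
$$\int_0^\infty t^3\,\bar b(t)\cos(\Omega t)\,dt=6\bar b(0)\Omega^{-4}+O(\Omega^{-5}).$$
So the numbers $\mathbb E(T_ig_i)$ have a common sign and modulus at least $ck^{-3/2}\Omega^{-4}$. Consequently, for all $\nu\in\mathbb R^k$,
$$\Big|\mathbb E\Big(\sum_i\nu_iT_i\Big)\Big(\sum_j\nu_jg_j\Big)\Big|\ge ck^{-3/2}\Omega^{-4}\|\nu\|^2,\qquad\Big\|\sum_i\nu_iT_i\Big\|_P\le C\|\nu\| .$$
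The Cauchy–Schwarz inequality gives (S.10).

Let $H=\delta^{1/2}K^{-1/2}$, so that $0\prec H\preceq I$. For an orthogonal matrix $O$, let $\phi_1,\dots,\phi_k$ be the columns of
$$\begin{pmatrix}(I-H^2)^{1/2}\\ OH\end{pmatrix}$$
in the coordinates $e_1,\dots,e_{2k}$. They are orthonormal, and we complete them to a basis. Since $HKH=\delta I$, the resulting operators satisfy $\|F_O-F_{O'}\|_P^2=\delta\|O-O'\|_{\rm HS}^2$.

Take $\sigma^2=\mu_{2k}$ and $k\asymp n^{1/(4-\beta)}$. Then $n\delta\asymp k^{1-\beta-\epsilon'}=o(k\sigma^2)$. Lemma S6 gives risk at least $ck^{-2-\epsilon'}\ge cn^{-2/(4-\beta)-\epsilon}$. ∎

**Proof of Proposition 1.** Put $\Omega=2\pi/c_\alpha$, and take
$$f_1(t)=\Omega^{-3}\cos(\Omega t),\qquad f_2(t)=\Omega^{-3}\sin(\Omega t),\qquad f_i(t)=t\quad(i\ge3).$$
Let $\theta_1=\theta_2=\psi_1/2$, and $\theta_i=0$ otherwise. Take $\mu_1=\mu_2=1/3$ and $\mu_j=2^{2-j}/3$ for $j\ge3$. The two laws have $(\phi_1,\phi_2)=(e_1,e_2)$ and $(e_2,e_1)$, respectively.

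Under both laws, $\mathcal O^*(X)$ is uniform on the same circle. The responses, and hence $\hat\phi_1$, therefore have the same distribution under both.

Only $f_1$ has a nonzero even part. Since $X$ is symmetric, the squared error of the fit is at least that of its even part, which is at least $\frac12\Omega^{-6}(1-\langle\hat\phi_1,\phi_1\rangle^2)$. Because $\langle\hat\phi_1,e_1\rangle^2+\langle\hat\phi_1,e_2\rangle^2\le1$, the two risks sum to at least $\Omega^{-6}/2$. ∎
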